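# Directed Information and the Probability of Non-Positive Regret in Partially Observed LQG Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under partial observability, a clairvoyant reference controller sees all future measurements but not the disturbances, so a causal controller sometimes incurs the lower cost. We determine how often this can be arranged, for linear systems with quadratic cost and Gaussian noise over a finite horizon. Let $p$ be the largest probability of non-positive regret that one deterministic causal controller can guarantee against each such reference, linear or not. Unless the control that is optimal for the realized disturbance is identically zero, we prove that
$$\Phi(-\sqrt{2\mathsf I})\le p\le \tfrac12e^{-\mathsf I},$$
where $\Phi$ is the normal distribution function and $\mathsf I$ is the directed information from that control to the measurements. We also find the exponent for every positive regret tolerance, and for any fixed linear reference. A linear controller with twice as many states as the plant achieves the lower bound above. Under rank, stabilizability and detectability assumptions, the exponent per time step against all references converges and is computed from algebraic Riccati equations.

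## I. Introduction

Regret-optimal control measures a causal controller against a clairvoyant reference. With full information, one reference is best on every disturbance, and regret is never negative [2]. Goel and Hassibi [3] showed that no such reference exists among controllers that see only noisy measurements. Hajar, Sabag and Hassibi [1] therefore allowed an arbitrary linear reference. They reduced the worst-case regret problem to a Nehari problem and asked how the design depends on the reference.

If no reference wins on every disturbance, *how often can a causal controller avoid losing to it?* A related question is how reliably someone holding the complete measurement record can name controls that would have done better. The result of [3] is qualitative. Later work on output feedback optimizes worst-case regret [1], [4], [5] or worst-case expected regret [6], [7]. To our knowledge, the probability of non-positive regret has not been studied in this setting.

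The answer is a directed information, a quantity introduced by Massey [8]. It is known to govern gambling with causal side information and tests of causal influence [9], and to bound the data rate needed for LQG control [10]. In the latter case it runs from the state to the applied control. Our problem has no communication constraint, and the information runs from a control that is never applied to the measurements.

Our contributions, all for Gaussian noise and deterministic causal controllers, are as follows.

1. Theorem 1 determines the best probability of regret at most $\rho\ge0$ that one controller can guarantee against every reference. Both sides may be nonlinear. The bounds match up to a factor polynomial in the exponent, with constants independent of the plant and of the finite horizon.
2. Theorem 2 does the same for a fixed linear reference. The solution uses the operators of [1, Theorem 1] at *negative* values of $\gamma^2$.
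3. Theorem 3 gives the controllers of Theorem 1 in state-space form. Theorem 4 gives the exponent per time step under Assumption 2, in closed form for fully actuated plants when $\rho=0$.

Several ideas come from elsewhere. Comparing two rules by the probability that one has the smaller loss goes back to Pitman [11], and its Bayesian form to [12]. For $\rho=0$, our conditional estimate is the halfspace depth [13] of a point under a Gaussian law. The duality between outperformance probabilities and exponential criteria is known in portfolio theory [14], [15]. Lemma 1 is a form of risk-seeking exponential-quadratic control [16], [17], with its value expressed as a directed information. Riccati formulas for Gaussian directed information appear in work on Granger causality [18].

Section II states the problems, Section III solves them in operator form, Section IV treats the state-space model, and Section V gives examples. Proofs are in the appendices.

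## II. Problem Definition and Preliminaries

### A. Notation

We write $^*$ for the adjoint, $^\dagger$ for the pseudoinverse, and $\|x\|_A^2=x^*Ax$. Matrix square roots are symmetric. Histories of a sequence are written $z_{<i}$ and $z_{\le i}$. Logarithms are natural, $D(\cdot\|\cdot)$ is relative entropy, and $\Phi$ is the standard normal distribution function. The letter $c$ denotes a positive universal constant that may change between occurrences. The strictly causal directed information is
$$\mathsf I(z\to y)=\sum_i \mathsf I(z_{<i};y_i\mid y_{<i}).$$

### B. The control setting

Consider the system
$$x_{i+1}=Fx_i+G_1w_i+G_2u_i,\qquad s_{i+1}=Lx_{i+1},\qquad \bar y_i=Hx_i+v_i,$$
for $i=0,\dots,N-1$, with $x_i\in\mathbb R^n$ and $x_0=0$. Stacking the signals gives
$$s=\mathcal P_{11}w+\mathcal P_{12}u,\qquad \bar y=y+\mathcal P_{22}u,\qquad y=\mathcal P_{21}w+v,$$
where $y$ is the measurement of the uncontrolled system. The cost is $J(u,w)=\|s\|^2+\|u\|^2$. In Sections II and III the system matrices may vary with time. Stability is never assumed.

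Since $\mathcal P_{22}$ is strictly causal, causal feedback from $\bar y$ is equivalent to a causal map of $y$. A *causal controller* is a measurable map $u=\mathcal Q(y)$ in which $u_i$ depends only on $y_{\le i}$. A *reference* is any measurable map $u^0=\mathcal Q_0(y)$.

**Assumption 1.** The vectors $w,v$ are independent and standard Gaussian, and $\mathcal P_{12}^*\mathcal P_{11}\ne0$.

This assumption holds throughout. Define
$$\mathcal T=I+\mathcal P_{12}^*\mathcal P_{12},\qquad \mathcal U=I+\mathcal P_{21}\mathcal P_{21}^*,\qquad \mathcal V=I+\mathcal P_{21}^*\mathcal P_{21}.$$
The *omniscient control* $u^\star=-\mathcal T^{-1}\mathcal P_{12}^*\mathcal P_{11}w$ satisfies
$$J(u,w)=J(u^\star,w)+\|u-u^\star\|_{\mathcal T}^2. \tag{1}$$
Given $y$, it has law $N(\mathcal Q_2y,\Sigma)$, where
$$\mathcal Q_2=-\mathcal T^{-1}\mathcal P_{12}^*\mathcal P_{11}\mathcal P_{21}^*\mathcal U^{-1},\qquad \Sigma=\mathcal T^{-1}\mathcal P_{12}^*\mathcal P_{11}\mathcal V^{-1}\mathcal P_{11}^*\mathcal P_{12}\mathcal T^{-1}.$$
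Here $\mathcal Q_2$ is the non-causal $\mathcal H_2$ reference of [1], [3]. The matrix $\Sigma$ is nonzero but may be singular.

### C. The probability of small regret

The regret is the random variable $R=J(u,w)-J(u^0,w)$.

**Problem 1 (All references).** For $\rho\ge0$, find
$$p(\rho)=\sup_{\text{causal }\mathcal Q}\ \inf_{\mathcal Q_0}\ \mathbb P(R\le\rho).$$

**Problem 2 (A given reference).** For a linear reference $\mathcal Q_0$ and $\rho\in\mathbb R$, find
$$p(\mathcal Q_0,\rho)=\sup_{\text{causal }\mathcal Q}\mathbb P(R\le\rho).$$

In Problem 1 the reference may be tailored to the controller. If both maps are linear, the event $\{R\le0\}$ is a cone. Its probability is then the fraction of the ball $\|w\|^2+\|v\|^2\le1$ on which the causal controller does at least as well as the reference.

## III. Main Result I: Reduction to Directed Information

For $\theta\neq0$ and linear $\mathcal Q$, define the following whenever the inverses exist:
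$$\begin{aligned}
\Sigma_\theta&=\Sigma+(\theta\mathcal T)^{-1},\qquad \mathcal M_\theta=\theta^2\mathcal T\Sigma_\theta\mathcal T,\\
\mathcal W_\theta(\mathcal Q)&=\mathcal U^{-1}+(\mathcal Q_2-\mathcal Q)^*\Sigma_\theta^{-1}(\mathcal Q_2-\mathcal Q),\\
\mathcal C_\theta(\mathcal Q)&=\mathcal Q+\theta\mathcal M_\theta^{-1}\mathcal T(\mathcal Q_2-\mathcal Q).
\end{aligned}$$
For $\theta=\gamma^{-2}$ and $\mathcal Q=\mathcal Q_0$, the operators $\mathcal M_\theta$ and $\mathcal W_\theta$ are the two weights in the Nehari reduction of [1], and $\mathcal C_\theta$ is the operator approximated there.

### A. The imitator

Let $(z,y)$ be centered and jointly Gaussian, and fix linear maps $m_i$ with
$$m_i(y_{\le i},z_{<i})=\mathbb E[z_i\mid y_{\le i},z_{<i}].$$
The *imitator of $z$* is the linear causal controller $u_i=m_i(y_{\le i},u_{<i})$. It predicts $z_i$ as though its own earlier actions had been the true values of $z$. In imitation learning this substitution is a known source of error [19]. For the following criterion it is optimal.

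For $\mathcal S\succeq0$, let $d_{\mathcal S}(x)=\sup_b(2b^*x-b^*\mathcal Sb)$. This equals $x^*\mathcal S^\dagger x$ on the range of $\mathcal S$ and $+\infty$ elsewhere.

**Lemma 1.** *Let $y$ be centered Gaussian with nonsingular covariance. Suppose that $z\mid y\sim N(\mathcal Cy,\mathcal S)$ and $\mathsf I(z\to y)<\infty$. Every causal controller satisfies*
$$\mathbb E\exp\!\big(-\tfrac12d_{\mathcal S}(\mathcal Q(y)-\mathcal Cy)\big)\le e^{-\mathsf I(z\to y)}.$$
*For the imitator of $z$, equality holds and $\mathcal Q(y)-\mathcal Cy$ always lies in the range of $\mathcal S$.*

### B. All references

For $0<\lambda<\infty$, let $u^\lambda$ be $u^\star$ plus independent $N(0,(\lambda\mathcal T)^{-1})$ noise. Given $w$, its density is proportional to $e^{-\lambda J(u,w)/2}$. Put $u^\infty=u^\star$. For $0<\lambda\le\infty$, let $\mathcal Q^\lambda$ be the imitator of $u^\lambda$, and let
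$$\mathsf I_\lambda=\mathsf I(u^\lambda\to y).$$
Because $v_i$ is independent of $(w,u^\lambda,y_{<i})$, we have $\mathsf I_\lambda\le\frac12\log\det\mathcal U<\infty$. Finally, let
$$\rho_2=\min_{\text{causal }\mathcal Q}\mathbb E\|\mathcal Q(y)-\mathcal Q_2y\|_{\mathcal T}^2,$$
which is the expected regret of the LQG controller against $\mathcal Q_2$.

**Theorem 1 (All references).** *Under Assumption 1, the following hold for every finite horizon.*

*(i) With $\mathsf I_\infty=\mathsf I(u^\star\to y)$,*
$$\Phi\big(-\sqrt{2\mathsf I_\infty}\big)\le p(0)\le\tfrac12e^{-\mathsf I_\infty}. \tag{2}$$
*The controller $\mathcal Q^\infty$ achieves the lower bound against every reference.*

*(ii) For $\rho>0$, let $\mathcal E(\rho)=\sup_{0<\lambda<\infty}\{\mathsf I_\lambda-\lambda\rho/2\}$. Then*
$$\frac{c\,e^{-\mathcal E(\rho)}}{1+\mathcal E(\rho)}\le p(\rho)\le e^{-\mathcal E(\rho)}. \tag{3}$$
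*Some $\mathcal Q^\lambda$ achieves the lower bound against every reference. Moreover, $\mathcal E(\rho)>0$ if and only if $\rho<\rho_2$.*

The two sides of (2) agree when $\mathsf I_\infty=0$, and their ratio is $O(\sqrt{1+\mathsf I_\infty})$ in general. The exponential upper bounds come from the reference
$$\mathcal Q_0(y)=\mathcal Q(y)+(I+\lambda\Sigma\mathcal T)^{-1}\big(\mathcal Q_2y-\mathcal Q(y)\big), \tag{4}$$
which moves only part of the way from the causal control to the $\mathcal H_2$ reference.

Lemma 1 also gives the weight $\mathcal W$ of [1] an information-theoretic meaning:
$$\mathsf I_\lambda=\min_{\text{linear causal }\mathcal Q}\tfrac12\log\det\big(\mathcal U\,\mathcal W_\lambda(\mathcal Q)\big),\qquad 0<\lambda<\infty. \tag{5}$$

### C. A given reference

Fix a linear reference $\mathcal Q_0$, and define $\lambda_0\in(0,\infty)$ by
$$\lambda_0^{-1}=\max_{\|w\|^2+\|v\|^2=1}\|u^\star-\mathcal Q_0y\|_{\mathcal T}^2. \tag{6}$$

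**Theorem 2 (A given reference).** *Under Assumption 1, for $0<\lambda<\lambda_0$ we have $\mathcal M_{-\lambda}\prec0$ and $\mathcal W_{-\lambda}(\mathcal Q_0)\succ0$. Define*
$$\tilde y\sim N\big(0,\mathcal W_{-\lambda}(\mathcal Q_0)^{-1}\big),\qquad \tilde z\mid\tilde y\sim N\big(\mathcal C_{-\lambda}(\mathcal Q_0)\tilde y,\,-\mathcal M_{-\lambda}^{-1}\big),$$
$$\Lambda(\lambda)=\tfrac12\log\det\big(\mathcal U\,\mathcal W_{-\lambda}(\mathcal Q_0)\big)+\mathsf I(\tilde z\to\tilde y).$$
*For every $\rho\in\mathbb R$, the number $\mathcal E_0(\rho)=\sup_{0<\lambda<\lambda_0}\{\Lambda(\lambda)-\lambda\rho/2\}$ is finite and nonnegative, and*
$$\frac{c\,e^{-\mathcal E_0(\rho)}}{1+\mathcal E_0(\rho)}\le p(\mathcal Q_0,\rho)\le e^{-\mathcal E_0(\rho)}.$$
*The lower bound is achieved by the imitator of $\tilde z$, for a suitable $\lambda$, plus a fixed open-loop input.*

These theorems describe limits on what causal control can achieve. The controllers that attain them are risk-seeking, and we do not claim that they stabilize the plant or have small mean cost. Theorem 1 does not cover controllers with randomness hidden from the reference.

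## IV. Main Result II: The State-Space Model

We now take the system to be time-invariant. The control $u^\lambda$ depends on future disturbances, so we first give it a model that runs forward in time.

### A. A forward model

Start from $P_N=L^*L$ and $F_N=Z_N=0$. For $i=N-1,\dots,0$, set
$$\begin{aligned}
\Psi_i&=I+G_2^*P_{i+1}G_2,\qquad K_i=\Psi_i^{-1}G_2^*P_{i+1}F,\qquad F_i=F-G_2K_i,\\
P_i&=L^*L+F_i^*P_{i+1}F,\\
Z_i&=P_{i+1}G_1G_1^*P_{i+1}+F_{i+1}^*Z_{i+1}F_{i+1}.
\end{aligned}\tag{7}$$
Thus $P_i$ is the LQR Riccati matrix, and $Z_i$ is the covariance of the feedforward signal
$$q_i=P_{i+1}G_1w_i+F_{i+1}^*q_{i+1},\qquad q_N=0.$$
Define $\bar H=(H\ \ 0)$, $\bar K_i=(K_i\ \ \Psi_i^{-1}G_2^*)$, and
$$\Gamma_i=\begin{pmatrix}G_1G_1^*P_{i+1}\\ Z_{i+1}F_{i+1}\end{pmatrix},\qquad A_i=\begin{pmatrix}F&G_1G_1^*P_{i+1}Z_i^\dagger\\0&Z_{i+1}F_{i+1}Z_i^\dagger\end{pmatrix},\qquad \bar G=\begin{pmatrix}G_2\\0\end{pmatrix},$$
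$$\Omega_i=\operatorname{diag}(G_1G_1^*,Z_{i+1})-\Gamma_iZ_i^\dagger\Gamma_i^*.$$

**Lemma 2.** *Drive the plant with $u^\lambda$, where $0<\lambda\le\infty$, and let $\chi_i=(x_i,q_i)$. Then*
$$\chi_{i+1}=A_i\chi_i+\bar Gu_i^\lambda+\omega_i,\qquad \bar y_i=\bar H\chi_i+v_i,\qquad u_i^\lambda=-\bar K_i\chi_i+\varepsilon_i.$$
*The vector $\chi_0$ and all the $\omega_i,v_i,\varepsilon_i$ are independent centered Gaussians. Their covariances are $\operatorname{diag}(0,Z_0)$, $\Omega_i$, $I$ and $(\lambda\Psi_i)^{-1}$, the last being zero when $\lambda=\infty$.*

### B. The controller

Denote a measurement update by
$$\mathrm{Up}(\Pi;C,V)=\Pi-\Pi C^*(V+C\Pi C^*)^\dagger C\Pi.$$
From $P_{U,0}=0$ and $\Pi_0=\operatorname{diag}(0,Z_0)$, compute
$$P_{U,i+1}=F\,\mathrm{Up}(P_{U,i};H,I)\,F^*+G_1G_1^*, \tag{8}$$
$$\Pi_{i+1}=A_i\,\mathrm{Up}\big(\mathrm{Up}(\Pi_i;\bar H,I);\bar K_i,(\lambda\Psi_i)^{-1}\big)A_i^*+\Omega_i. \tag{9}$$

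**Theorem 3.** *Under Assumption 1, for $0<\lambda\le\infty$,*
$$\mathsf I_\lambda=\frac12\sum_{i=0}^{N-1}\log\frac{\det(I+HP_{U,i}H^*)}{\det(I+\bar H\Pi_i\bar H^*)}. \tag{10}$$
*The imitator $\mathcal Q^\lambda$ is realized by the following $2n$-state feedback law, with $\xi_0=0$:*
$$\begin{aligned}
\xi_i'&=\xi_i+\Pi_i\bar H^*(I+\bar H\Pi_i\bar H^*)^{-1}(\bar y_i-\bar H\xi_i),\\
u_i&=-\bar K_i\xi_i',\qquad \xi_{i+1}=A_i\xi_i'+\bar Gu_i.
\end{aligned}$$

In particular, the bounds (2) and their controller require no search over a parameter.

### C. Steady state

**Assumption 2.** $G_1$ is invertible, $L$ and $G_2$ have full column rank, $(F,G_2)$ is stabilizable, and $(F,H)$ is detectable.

Under this assumption the matrices of Section IV-A converge as $N-i\to\infty$. We drop the index to denote their limits, and write $F_K=F-G_2K$. Likewise $P_{U,i}\to P_U$ as $i\to\infty$.

**Theorem 4.** *Let Assumptions 1 and 2 hold. For $0<\lambda<\infty$, recursion (9) with the limiting coefficients has a unique positive semidefinite fixed point $\Pi^\lambda$. Put*
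$$\bar{\mathsf I}_\lambda=\frac12\log\frac{\det(I+HP_UH^*)}{\det(I+\bar H\Pi^\lambda\bar H^*)}.$$
*For every $\bar\rho\ge0$,*
$$\lim_{N\to\infty}-\frac1N\log p(N\bar\rho)=\sup_{0<\lambda<\infty}\{\bar{\mathsf I}_\lambda-\lambda\bar\rho/2\}.$$
*If $G_2$ is also square, the limit for $\bar\rho=0$ is*
$$\bar{\mathsf I}_\infty=\frac12\log\frac{\det(I+HP_UH^*)}{\det\big(I+HG_1(I-G_1^*PZ^{-1}PG_1)G_1^*H^*\big)}. \tag{11}$$

## V. Examples

**Scalar plants.** Here $Z=P^2G_1^2/(1-F_K^2)$, so (11) becomes
$$\bar{\mathsf I}_\infty=\frac12\log\frac{1+H^2P_U}{1+H^2G_1^2F_K^2}.$$
The cost and the actuator enter only through the LQR pole $F_K$. For $G_1=G_2=L=H=1$, we have $P=P_U=(F^2+\sqrt{F^4+4})/2$ and $F_K=F/(1+P)$. The table compares the exponent with the mutual information rate between $w$ and $y$.

| $F$ | 0 | 0.5 | 1 | 2 |
|---|---|---|---|---|
| $\bar{\mathsf I}_\infty$ | 0.347 | 0.352 | 0.413 | 0.760 |
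| $\frac12\log(1+P_U)$ | 0.347 | 0.379 | 0.481 | 0.828 |

**The choice of reference.** Take $F=0$, $G_1=G_2=L=1$ and $H=\eta>0$. Then $\mathcal T=2I$, $u^\star=-w/2$ and $y_{i+1}=\eta w_i+v_{i+1}$. Against all references, the exponent is
$$\mathsf I_\infty=\tfrac{N-1}{2}\log(1+\eta^2).$$
For $\mathcal Q_0=\mathcal Q_2$, we have $\lambda_0=2$, because $w_{N-1}$ is never measured. With $\tau=\lambda/(2+2\eta^2)$, Theorem 2 gives $\Lambda(\lambda)=\frac{N-1}2\log(1+\eta^2\tau(1-\tau))$. Hence
$$\mathcal E_0(0)=\frac{N-1}{2}\times\begin{cases}\log(1+\eta^2/4),&\eta\le1,\\[2pt] \log\big(1+\eta^4/(1+\eta^2)^2\big),&\eta>1.\end{cases}$$
The $\mathcal H_2$ reference has the least mean cost, yet it is exponentially easier to match than a tailored reference. For $\eta>1$, the controller constructed in Theorem 2 stays idle until the last step and then places a single bet on $w_{N-1}$.

## Appendix A. Gaussian Quadratic Forms

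The two lemmas below turn exponential moments into probabilities, with no dependence on dimension. The $g_j$ are finitely many independent standard normal variables.

**Lemma 3.** *If $X=\sum_j\alpha_j(g_j^2-1)$ has variance $\sigma^2$, then $\mathbb E[e^X\mathbf 1_{X\le0}]\ge c/(1+\sigma)$.*

*Proof.* The case $\sigma=0$ is trivial. Otherwise put $Y=X/\sigma$. We have $\mathbb EX^4=3\sigma^4+48\sum\alpha_j^4\le15\sigma^4$, so Hölder's inequality gives $\mathbb E|Y|\ge15^{-1/2}>1/4$. Since $\mathbb EY=0$, the positive and negative parts of $Y-x$ both have mean at least $1/16$ whenever $|x|\le1/16$.

Gamma laws are self-decomposable, and this class is closed under real affine maps and independent sums. Every self-decomposable law on $\mathbb R$ is unimodal [20]. Thus $Y$ has a density $f$ such that, for each $x$ other than a mode, $f\le f(x)$ on one of the half-lines ending at $x$. Split the first moment on that half-line at distance $64$ from $x$. For $|x|\le1/16$, this gives
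$$\frac1{16}\le\frac{64^2}{2}f(x)+\frac{\mathbb E(Y-x)^2}{64}\le2^{11}f(x)+\frac1{32}.$$
So $f\ge2^{-16}$ almost everywhere on $[-1/16,1/16]$. The expectation in the statement is therefore at least $2^{-16}\int_0^{1/16}e^{-\sigma x}dx$. ∎

**Lemma 4.** *Let $\Theta$ be a quadratic form and $\mu$ the standard Gaussian law. Suppose that a Gaussian law $\nu$ has $\mathbb E_\nu\Theta\le\rho$ and $D(\nu\|\mu)\le D<\infty$. Then $\mu(\Theta\le\rho)\ge ce^{-D}/(1+D)$.*

*Proof.* Write $\Theta=\sum\alpha_jg_j^2$. If $\mathbb E_\mu\Theta\le\rho$, apply Lemma 3 to a small positive multiple of $\Theta-\mathbb E_\mu\Theta$. Otherwise, for $t\ge0$ with all $1+2t\alpha_j>0$, let
$$\psi(t)=-\log\mathbb E_\mu e^{-t(\Theta-\rho)}=\tfrac12\sum_j\log(1+2t\alpha_j)-t\rho.$$
Jensen's inequality under $\nu$ gives $\psi\le D$. Also $\psi'(0)>0$, and $\psi\to-\infty$ at the right end of its domain. The last fact is clear if some $\alpha_j<0$. If none is negative, then $\Theta$ is nonnegative and nonzero, so $\rho\ge\mathbb E_\nu\Theta>0$.

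Let $t$ maximize $\psi$, and put $\sigma_j=(1+2t\alpha_j)^{-1}$ and $k_j=\sigma_j-1-\log\sigma_j$. The equation $\psi'(t)=0$ gives $\psi(t)=\frac12\sum k_j$. Under the law $\mu_t\propto e^{-t\Theta}\mu$, the variable $X=t(\Theta-\rho)$ is distributed as $\frac12\sum(1-\sigma_j)(g_j^2-1)$.

Since $c(1-\sigma_j)^2\le k_j+k_j^2$, the standard deviation of $X$ is $O(1+D)$. Apply Lemma 3 to the identity
$$\mu(\Theta\le\rho)=e^{-\psi(t)}\,\mathbb E_{\mu_t}[e^X\mathbf 1_{X\le0}].\qquad∎$$

## Appendix B. Proofs

### Proof of Lemma 1

The definition gives $d_{A\mathcal SA^*}(Ax)=d_{\mathcal S}(x)$ for invertible $A$, and $d$ is additive over diagonal blocks. Two invertible linear maps make the covariance of $(y,z)$ block diagonal. One is $(y,z)\mapsto(y,z-\mathcal Cy)$. The other takes successive innovations in the order $y_0,z_0,y_1,z_1,\dots$.

Let $\mathcal Y$ be the covariance of $y$. Let $\ell_i$ be a linear version of $\mathbb E[y_i\mid y_{<i},z_{<i}]$, and let $Y_i,S_i$ be the innovation covariances of $y_i,z_i$. Then
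$$\mathsf I(z\to y)=\tfrac12\log\det\mathcal Y-\tfrac12\sum_i\log\det Y_i,$$
so every $Y_i$ is nonsingular. Comparing the two diagonalizations gives, for all vectors $y,u$,
$$\|y\|_{\mathcal Y^{-1}}^2+d_{\mathcal S}(u-\mathcal Cy)=\sum_i\|y_i-\ell_i(y_{<i},u_{<i})\|_{Y_i^{-1}}^2+\sum_id_{S_i}\big(u_i-m_i(y_{\le i},u_{<i})\big).$$

Set $u=\mathcal Q(y)$. The last sum is nonnegative, and it vanishes for the imitator. In that case the right side is finite, which proves the range statement.

Now drop the last sum, which bounds the expectation from above, and integrate over $y_{N-1},\dots,y_0$ in this order. By causality, $\ell_i(y_{<i},u_{<i})$ depends only on $y_{<i}$. The result is $(\prod_i\det Y_i/\det\mathcal Y)^{1/2}=e^{-\mathsf I(z\to y)}$. ∎

### Proof of Theorem 1

Write $\delta=\mathcal Q_2y-u$ and $a=u^0-u$. By (1), $R=2a^*\mathcal T(u^\star-u)-\|a\|_{\mathcal T}^2$. Consequently,
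$$R\mid y\ \sim\ N\big(2a^*\mathcal T\delta-\|a\|_{\mathcal T}^2,\ 4a^*\mathcal T\Sigma\mathcal Ta\big), \tag{12}$$
$$\mathbb E[e^{-\lambda R/2}\mid y]=\exp\big(\tfrac12a^*\mathcal M_\lambda a-\lambda a^*\mathcal T\delta\big). \tag{13}$$
For finite $\lambda$ we have $u^\lambda\mid y\sim N(\mathcal Q_2y,\Sigma_\lambda)$, so Lemma 1 gives
$$e^{-\mathsf I_\lambda}=\max_{\text{causal }\mathcal Q}\mathbb E\exp\big(-\tfrac12\|\delta\|_{\Sigma_\lambda^{-1}}^2\big). \tag{14}$$
Evaluating this Gaussian integral for linear $\mathcal Q$ proves (5). The function $\mathsf I_\lambda$ is nondecreasing by (14). It is smooth because $(u^\lambda,y)$ has a nonsingular covariance that depends smoothly on $\lambda$.

*Step 1: Upper bounds.* The reference (4) has $a=(\lambda\mathcal T)^{-1}\Sigma_\lambda^{-1}\delta$, which makes (13) equal to $\exp(-\frac12\|\delta\|^2_{\Sigma_\lambda^{-1}})$. Markov's inequality and (14) give $p(\rho)\le e^{\lambda\rho/2-\mathsf I_\lambda}$. This proves the upper bound in (3).

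For $\rho=0$ we can gain a factor of two. Where $\delta\ne0$, the mean in (12) is $\|a\|_{\mathcal T}^2+2\lambda a^*\mathcal T\Sigma\mathcal Ta>0$. A Gaussian variable $R$ with mean $m>0$ and variance $\sigma^2>0$ satisfies
$$\mathbb P(R\le0)\le\tfrac12e^{-m^2/(2\sigma^2)}\le\tfrac12\mathbb Ee^{-\lambda R/2},$$
and the probability is zero if $\sigma=0$. Where $\delta=0$, use instead $a=\epsilon a_0$, with a fixed $a_0$ such that $\Sigma\mathcal Ta_0\ne0$. The conditional probability there tends to $1/2$ as $\epsilon\to0$. Hence $p(0)\le\frac12e^{-\mathsf I_\lambda}$.

Finally, feed $u^\lambda_{<i}$ into a linear predictor of $y_i$ that is optimal for $(y_{<i},u^\star_{<i})$. Its error covariance changes by $O(1/\lambda)$. Therefore $\liminf_{\lambda\to\infty}\mathsf I_\lambda\ge\mathsf I_\infty$, and the upper bound in (2) follows.

*Step 2: A bound for every reference.* Suppose that $\delta=r+\Sigma^{1/2}h$, where $r,h$ are functions of $y$. For any reference, put $b=\Sigma^{1/2}\mathcal Ta$. The law (12) has standard deviation $2\|b\|$ and mean
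$$2a^*\mathcal Tr-\|a\|_{\mathcal T}^2+2b^*h\le\|r\|_{\mathcal T}^2+2\|b\|\|h\|.$$
Thus $\mathbb P(R\le\rho\mid y)\ge\Phi(-\|h\|)$ whenever $\|r\|_{\mathcal T}^2\le\rho$.

Let $\beta(t)=\Phi(-\sqrt{-2\log t})$, with $\beta(0)=0$. Its derivative is $(-4\pi\log t)^{-1/2}$, so $\beta$ is increasing and convex on $[0,1]$. By Jensen's inequality, every reference satisfies
$$\mathbb P(R\le\rho)\ge\beta\Big(\mathbb E\big[e^{-\|h\|^2/2}\mathbf 1\{\|r\|_{\mathcal T}^2\le\rho\}\big]\Big). \tag{15}$$

For $\mathcal Q^\infty$, Lemma 1 allows the choice $r=0$ and $h=(\Sigma^{1/2})^\dagger\delta$. It also gives $\mathbb Ee^{-\|h\|^2/2}=e^{-\mathsf I_\infty}$. This completes the proof of (i).

*Step 3: Positive tolerance.* Use $\mathcal Q^\lambda$ with $\lambda<\infty$, and take
$$r=(\lambda\mathcal T)^{-1}\Sigma_\lambda^{-1}\delta,\qquad h=\Sigma^{1/2}\Sigma_\lambda^{-1}\delta.$$
Then $\delta=r+\Sigma^{1/2}h$. With $\mathcal W=\mathcal W_\lambda(\mathcal Q^\lambda)$,
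$$\|h\|^2+\lambda\|r\|_{\mathcal T}^2=\|\delta\|_{\Sigma_\lambda^{-1}}^2=y^*(\mathcal W-\mathcal U^{-1})y. \tag{16}$$
Let $\nu=N(0,\mathcal W^{-1})$ be a new law for $y$. Define
$$\rho_\lambda=\mathbb E_\nu\|r\|_{\mathcal T}^2,\qquad \mathcal E_\lambda=\mathsf I_\lambda-\lambda\rho_\lambda/2.$$

By (5), the smooth function $\theta\mapsto\frac12\log\det(\mathcal U\mathcal W_\theta(\mathcal Q^\lambda))-\mathsf I_\theta$ is nonnegative and vanishes at $\theta=\lambda$. Its derivative there is therefore zero. For fixed $\delta$, the derivative of $\|\delta\|^2_{\Sigma_\theta^{-1}}$ at $\theta=\lambda$ is $\|r\|_{\mathcal T}^2$. Hence
$$\frac{d\mathsf I_\lambda}{d\lambda}=\frac{\rho_\lambda}{2}. \tag{17}$$

Under $\nu$, write $y=\mathcal W^{-1/2}g$ and $\lambda\|r\|_{\mathcal T}^2=g^*Bg$, with $g$ standard Gaussian. By (16), $0\preceq B\preceq I-\mathcal W^{-1/2}\mathcal U^{-1}\mathcal W^{-1/2}$. It follows that
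$$\mathsf I_\lambda\ge-\tfrac12\log\det(I-B)\ge\tfrac12\operatorname{tr}B+\tfrac14\operatorname{tr}B^2.$$
Since $\operatorname{tr}B=\lambda\rho_\lambda$, the centered variable $X=\frac\lambda2(\|r\|_{\mathcal T}^2-\rho_\lambda)$ has variance $\frac12\operatorname{tr}B^2\le2\mathcal E_\lambda$ under $\nu$. A change of measure and Lemma 3 give
$$\mathbb E\big[e^{-\|h\|^2/2}\mathbf 1\{\|r\|_{\mathcal T}^2\le\rho_\lambda\}\big]=e^{-\mathcal E_\lambda}\mathbb E_\nu[e^X\mathbf 1_{X\le0}]\ge\frac{ce^{-\mathcal E_\lambda}}{\sqrt{1+\mathcal E_\lambda}}.$$
Insert this in (15) and use $\Phi(-x)\ge ce^{-x^2/2}/(1+x)$ for $x\ge0$. Every reference then satisfies
$$\mathbb P(R\le\rho_\lambda)\ge\frac{ce^{-\mathcal E_\lambda}}{1+\mathcal E_\lambda}. \tag{18}$$

*Step 4: Choosing $\lambda$.* Let $\kappa=\|\mathcal T^{1/2}\Sigma\mathcal T^{1/2}\|$, so that $\lambda\mathcal T/(1+\lambda\kappa)\preceq\Sigma_\lambda^{-1}\preceq\lambda\mathcal T$. For $A\succeq0$ we have $\log(1+\operatorname{tr}A)\le\log\det(I+A)\le\operatorname{tr}A$. Since the LQG controller is linear, (5) gives
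$$\tfrac12\log\Big(1+\frac{\lambda\rho_2}{1+\lambda\kappa}\Big)\le\mathsf I_\lambda\le\frac{\lambda\rho_2}{2}.$$
Thus $\mathsf I_\lambda\to0$ as $\lambda\to0$, and $\mathcal E(\rho)>0$ exactly when $\rho<\rho_2$.

If $\mathcal E(\rho)>0$, the supremum is attained, because $\mathsf I_\lambda$ is bounded and $\rho>0$. At a maximizer, (17) gives $\rho_\lambda=\rho$, and (18) is the required bound.

If $\mathcal E(\rho)=0$, the mean value theorem gives arbitrarily small $\lambda$ with $\rho_\lambda\le\rho$. Choose one with $\mathsf I_\lambda\le1$. Then $0\le\mathcal E_\lambda\le1$, and (18) again suffices. ∎

### Proof of Theorem 2

Put $\Delta=\mathcal Q_2-\mathcal Q_0$. The covariance of $u^\star-\mathcal Q_0y$ is $\Sigma+\Delta\mathcal U\Delta^*$. By (6), $\lambda<\lambda_0$ is therefore equivalent to $-\Sigma_{-\lambda}\succ\Delta\mathcal U\Delta^*$. This gives $\mathcal M_{-\lambda}\prec0$, and a Schur complement gives $\mathcal W:=\mathcal W_{-\lambda}(\mathcal Q_0)\succ0$.

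*Upper bound.* Substitute $\delta=a+\Delta y$ in (13), and use $\mathcal M_\lambda-2\lambda\mathcal T=\mathcal M_{-\lambda}$. Completing the square gives
$$\mathbb E[e^{-\lambda R/2}\mid y]=\exp\Big(-\tfrac12\|u-\mathcal C_{-\lambda}(\mathcal Q_0)y\|_{-\mathcal M_{-\lambda}}^2-\tfrac12y^*(\mathcal W-\mathcal U^{-1})y\Big).$$
The second term changes the law of $y$ to that of $\tilde y$ and contributes a factor $\det(\mathcal U\mathcal W)^{-1/2}$. By Lemma 1,
$$\max_{\text{causal }\mathcal Q}\mathbb Ee^{-\lambda R/2}=e^{-\Lambda(\lambda)}, \tag{19}$$
and the imitator $\tilde{\mathcal Q}$ of $\tilde z$ attains the maximum. Markov's inequality proves the upper bound.

*Lower bound.* Let $\phi(\lambda)=\Lambda(\lambda)-\lambda\rho/2$. This function is smooth by its definition. By (19), it is an infimum of concave functions and hence concave. Jensen's inequality for the zero controller shows that it is bounded above on $(0,\lambda_0)$.

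Fix $\lambda$, and let $R$ be the regret of $\tilde{\mathcal Q}$. Let $\mu$ be the law of $d=(w,v)$, and let $\nu\propto e^{-\lambda R/2}\mu$, which is a centered Gaussian law. The argument used for (17) gives
$$\mathbb E_\nu R=\rho+2\phi'(\lambda),\qquad D(\nu\|\mu)=\phi(\lambda)-\lambda\phi'(\lambda).$$

Let $d_0$ be a unit maximizer in (6). Put
$$b=u^\star(d_0)-\tilde{\mathcal Q}y(d_0),\qquad t^2=2\lambda_0\max\{\phi'(\lambda),0\}.$$
Consider the control $u=\tilde{\mathcal Q}y+t\zeta b$, where $\zeta$ is an independent standard normal scalar. Its regret is a quadratic form $\Theta(d,\zeta)$. At $(td_0,1)$ this control equals the omniscient one, so $\Theta(td_0,1)=-t^2/\lambda_0$.

Let $\nu'$ be the law of $(d'+t\zeta d_0,\zeta)$, where $d'\sim\nu$ is independent of $\zeta$. Then $\mathbb E_{\nu'}\Theta=\mathbb E_\nu R-t^2/\lambda_0\le\rho$. The relative entropy of $\nu'$ with respect to the standard Gaussian law is
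$$D_\lambda=D(\nu\|\mu)+t^2/2=\phi-\lambda\phi'+\lambda_0\max\{\phi',0\}.$$
Lemma 4 gives $\mathbb P(\Theta\le\rho)\ge ce^{-D_\lambda}/(1+D_\lambda)$. Some fixed value of $\zeta$ does at least as well as the average, which yields a deterministic controller of the stated form.

It remains to show that $\inf_\lambda D_\lambda\le\sup\phi=\mathcal E_0(\rho)$. This also shows that $\mathcal E_0(\rho)\ge0$. There are three cases.

- If $\phi'$ has a zero, then $D_\lambda=\phi(\lambda)$ there.
- If $\phi'>0$ throughout, then $D_\lambda=\phi+(\lambda_0-\lambda)\phi'$. Let $\lambda\uparrow\lambda_0$, noting that $\phi'$ is nonincreasing.
- If $\phi'<0$ throughout, concavity gives $D_\lambda\le2\phi(\lambda)-\phi(2\lambda)$ for $2\lambda<\lambda_0$. The right side tends to $\sup\phi$ as $\lambda\downarrow0$. ∎

### Proof of Lemma 2

For fixed $w$, backward induction shows that the optimal cost-to-go at time $i$, including $\|Lx_i\|^2$, equals $x_i^*P_ix_i+2x_i^*F_i^*q_i$ plus a function of $w$. The square completed at step $i$ is $\|\varepsilon_i\|^2_{\Psi_i}$, where
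$$\varepsilon_i=u_i+K_ix_i+\Psi_i^{-1}G_2^*q_i.$$
Hence $\varepsilon=\mathcal D(u-u^\star)$ for a unit lower triangular matrix $\mathcal D$, and $\mathcal T=\mathcal D^*\operatorname{diag}(\Psi_i)\mathcal D$. For $u=u^\lambda$, the $\varepsilon_i$ are thus independent of each other and of $(w,v)$, with the stated covariances.

The cross-covariance of $(G_1w_i,q_{i+1})$ with $q_i$ is $\Gamma_i$. So
$$\omega_i=(G_1w_i,q_{i+1})-\Gamma_iZ_i^\dagger q_i$$
has covariance $\Omega_i$ and is independent of $(w_{<i},q_i)$. These last variables determine $q_0$ and $\omega_{<i}$, which proves the independence claim. The state equation is a rearrangement of the definition of $\omega_i$. ∎

### Proof of Theorem 3

Given $u^\lambda_{<i}$, the histories $y_{\le i}$ and $\bar y_{\le i}$ differ by a known vector. Apply the Kalman filter to the model of Lemma 2, observing first $\bar y_i$ and then $u_i^\lambda$ at each step. Its covariance recursion is (9), so
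$$\operatorname{Cov}(y_i\mid y_{<i},u^\lambda_{<i})=I+\bar H\Pi_i\bar H^*.$$
The ordinary Kalman filter gives $\operatorname{Cov}(y_i\mid y_{<i})=I+HP_{U,i}H^*$. This proves (10).

After the first update, the conditional mean of $u_i^\lambda$ is $-\bar K_i\xi_i'$. The imitator applies this value and feeds it to the filter in place of $u_i^\lambda$. The second innovation is then zero, which leaves the stated recursion. ∎

### Proof of Theorem 4

We use the standard Riccati convergence theorem [21, Ch. 4]. Suppose that $(A,C)$ is detectable, $(A,\Omega^{1/2})$ is stabilizable, and the measurement noise covariance is positive definite. Then the filtering Riccati map has a unique positive semidefinite fixed point, which is stabilizing and attracts every positive semidefinite initial condition.

This theorem and its dual give $P_{U,i}\to P_U$ and $P_i\to P$, with $F_K$ stable. By (7), $Z_i\to Z$. Since $P_i\succeq L^*L\succ0$ and $G_1$ is invertible, $Z\succ0$. Thus all the coefficients in (9) converge.

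*Step 1: Finite $\lambda$.* The diagonal blocks of $A$ are $F$ and the stable matrix $ZF_KZ^{-1}$. Hence $(A,\bar H)$ is detectable.

To check stabilizability, suppose that $\ell=(\ell_1,\ell_2)$ satisfies $\ell^*A=\tau\ell^*$ and $\ell^*\Omega=0$, with $|\tau|\ge1$. Then $\ell_1^*F=\tau\ell_1^*$. For independent $w\sim N(0,I)$ and $q'\sim N(0,Z)$, the definition of $\Omega$ gives
$$\ell_1^*G_1w+\ell_2^*q'=\tau\ell_2^*(PG_1w+F_K^*q')\quad\text{almost surely}.$$
It follows that $\ell_1^*=\tau\ell_2^*P$ and $\ell_2^*=\tau\ell_2^*F_K^*$, and hence $\ell_2^*F_K^*PF=\ell_2^*P$. Since $P=L^*L+F_K^*PF$, we get $\ell_2^*L^*L=0$, so $\ell=0$. The convergence theorem therefore applies and yields $\Pi^\lambda$.

The diagonal blocks of $\Pi_i$ are bounded by $P_{U,i}$ and $Z_i$. Thus $0\preceq\Pi_i\preceq\kappa I$ for some $\kappa$ independent of $i$ and $N$. Riccati maps are monotone, so $\Pi_i$ lies between the images of $0$ and $\kappa I$ under the preceding $k$ steps of (9).

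Let $N-i\to\infty$ and then $k\to\infty$. This shows that $\Pi_i\to\Pi^\lambda$ as $\min(i,N-i)\to\infty$. By (10), $\mathsf I_\lambda/N\to\bar{\mathsf I}_\lambda$.

*Step 2: $\lambda=\infty$.* Given $y$, the precision matrix of the uncontrolled trajectory $(x_1,\dots,x_N)$ has the quadratic form
$$\sum_{i<N}\big(\|G_1^{-1}(x_{i+1}-Fx_i)\|^2+\|Hx_i\|^2\big)\le\kappa_1\|x\|^2,$$
with $\kappa_1$ independent of $N$. Its conditional covariance is therefore at least $\kappa_1^{-1}I$. Let $x^u$ be the state response to an input $u$ alone. Since $\mathcal P_{11}\mathcal V^{-1}\mathcal P_{11}^*=\operatorname{Cov}(\mathcal P_{11}w\mid y)$, we obtain
$$u^*\mathcal T\Sigma\mathcal Tu\ge\kappa_1^{-1}\sum_i\|L^*Lx_i^u\|^2.$$

Now $G_2u_i=x^u_{i+1}-Fx_i^u$, and $L,G_2$ have full column rank. The right side is thus at least $\epsilon_0\|u\|_{\mathcal T}^2$, for some $\epsilon_0>0$ independent of $N$. Hence $\Sigma\succeq\epsilon_0\mathcal T^{-1}$, and
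$$\Sigma\preceq\Sigma_\lambda\preceq\Big(1+\frac1{\epsilon_0\lambda}\Big)\Sigma.$$
Lemma 1 and Jensen's inequality give
$$\mathsf I_\lambda\le\mathsf I_\infty\le\Big(1+\frac1{\epsilon_0\lambda}\Big)\mathsf I_\lambda.$$
Consequently $\mathsf I_\infty/N\to\sup_\lambda\bar{\mathsf I}_\lambda$. Together with (2), this proves the case $\bar\rho=0$.

*Step 3: $\bar\rho>0$.* The functions $\mathsf I_\lambda/N$ are nondecreasing in $\lambda$ and uniformly bounded. Rounding $\lambda$ up to a grid of mesh $\epsilon$ therefore changes the supremum defining $\mathcal E(N\bar\rho)/N$ by at most $\epsilon\bar\rho/2$. Only a finite set of grid points, independent of $N$, can matter. Pointwise convergence thus gives convergence of the suprema, and (3) proves the claim.

*Step 4: Square $G_2$.* For $i\ge1$, the history $u^\star_{<i}$ is a linear function of $(w_{<i-1},q_{i-1})$. Both vectors have dimension $in$, and $u^\star_{<i}$ has nonsingular covariance because $\Sigma\succ0$. So each vector determines the other.

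The history $y_{<i}$ depends only on $w_{<i-1}$ and $v_{<i}$. It follows that
$$\operatorname{Cov}(x_i\mid y_{<i},u^\star_{<i})=\operatorname{Cov}(G_1w_{i-1}\mid q_{i-1})=G_1\big(I-G_1^*P_iZ_{i-1}^{-1}P_iG_1\big)G_1^*.$$
Substituting this in (10), dividing by $N$ and letting $N\to\infty$ gives (11). ∎
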